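\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Amat}{{\bf A}}
\newcommand{\Imat}{{\bf I}}
\newcommand{\Pmat}{{\bf P}}
\newcommand{\cv}{\boldsymbol{c}}
\newcommand{\dv}{\boldsymbol{d}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\wv}{\boldsymbol{w}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\epsilonv}{\boldsymbol{\epsilon}}
\newcommand{\thetav}{\boldsymbol{\theta}}
\newcommand{\ts}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\emax}{e^{\rm max}}
\newcommand{\emin}{e^{\rm min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof of the Generalized Alternating Projection Algorithm for Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Yuan, Jiang and Wilford that the generalized alternating projection (GAP) algorithm converges linearly under the restricted isometry property (RIP). By expanding a single square, we show that shrinking a vector to $m^*$ nonzero entries multiplies its squared distance to any $K$-sparse signal by at most $(m^*+1)/(m^*+1-K)$. This factor is optimal and replaces the factor $2m^*+4$ of the original proof. The theorem thus follows with a weaker RIP condition, a wider range of step-sizes and a better rate. The same estimate covers noisy measurements and adaptively iterative thresholding (AIT).
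\end{abstract}

\section{Introduction}
In compressive sensing, a signal $\xv^*\in{\mathbb R}^N$ with at most $K$ nonzero entries ($K$-sparse) is to be recovered from
\begin{equation}\label{eq:model}
\yv=\Amat\xv^*+\epsilonv,
\end{equation}
where $\Amat\in{\mathbb R}^{M\times N}$ is known and $\epsilonv$ is noise. Guarantees are commonly phrased through the restricted isometry property (RIP)~\cite{CT}, which holds with constant $\delta_S<1$ if every $S$-sparse $\vv$ obeys
\begin{equation}\label{eq:rip}
(1-\delta_S)\|\vv\|_2^2\le\|\Amat\vv\|_2^2\le(1+\delta_S)\|\vv\|_2^2 .
\end{equation}

The generalized alternating projection (GAP) algorithm is due to Liao, Li and Carin~\cite{LLC}. Yuan, Jiang and Wilford~\cite{YJW} equipped it with a step-size and proved linear convergence under the RIP. Most of their proof is spent on the shrinkage step, which we treat here in a few lines and with the optimal constant.

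Section~\ref{Sec:GAP} recalls the algorithm and the theorem. The whole proof is in Section~\ref{Sec:noiseless} and relies on no outside result. The remainder consists of by-products: Section~\ref{Sec:noisy} adds noise, Section~\ref{Sec:AIT} treats adaptively iterative thresholding (AIT) and discusses earlier work, and Section~\ref{Sec:comp} compares the rates.

\section{The Generalized Alternating Projection Algorithm}
\label{Sec:GAP}
\subsection{Review of the Algorithm}
As in~\cite{YJW}, $\Amat\Amat\ts$ is invertible, with largest and smallest eigenvalues $\emax$ and $\emin$. Fix an integer $m^*$ with $1\le K\le m^*<N$, a step-size $\alpha$, and any $\wv_0\in{\mathbb R}^N$. GAP iterates
\begin{align}
\theta_{t,i}&={\rm sign}(w_{t,i})\max\{|w_{t,i}|-\lambda_t,0\},\label{eq:shrink}\\
\wv_{t+1}&=\thetav_t+\alpha\Amat\ts(\Amat\Amat\ts)\inv(\yv-\Amat\thetav_t),\label{eq:proj}
\end{align}
where $\lambda_t$ is the $(m^*+1)$-th largest of $|w_{t,1}|,\dots,|w_{t,N}|$, counted with multiplicity. Thus at least $m^*+1$ of these magnitudes are $\ge\lambda_t$, and $\thetav_t$ is $m^*$-sparse, whether or not there are ties. Throughout, $\delta=\delta_{m^*+K}<1$ and
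\begin{equation}\label{eq:q}
\mu=\frac{1-\delta}{\emax},\qquad q(\alpha)=1-\alpha(2-\alpha)\mu .
\end{equation}

\subsection{Review of the Theorem in~\cite{YJW}}
Theorem~1 of~\cite{YJW} assumes $\epsilonv=0$ and
\begin{equation}\label{eq:old_hyp}
\begin{gathered}
0<\delta<1-\frac{2m^*+3}{2m^*+4}\,\emax,\\
|\alpha-1|<\sqrt{1-\frac{2m^*+3}{(2m^*+4)\mu}} .
\end{gathered}
\end{equation}
Its conclusion is that, for all $t$,
\begin{equation}\label{eq:old_con}
\begin{gathered}
\|\wv_t-\xv^*\|_2^2\le\gamma_1^t\|\wv_0-\xv^*\|_2^2,\\
\gamma_1=(2m^*+4)\,q(\alpha)<1 .
\end{gathered}
\end{equation}

\section{Convergence of GAP}
\subsection{Noiseless Case}
\label{Sec:noiseless}
Write $\dv=\thetav_t-\xv^*$. We begin with the shrinkage step~\eqref{eq:shrink}.

\begin{lemma}\label{le:shrink}
For every $\wv_t\in{\mathbb R}^N$ and every $K$-sparse $\xv^*$,
\begin{equation}\label{eq:key}
\|\wv_t-\xv^*\|_2^2\ge\Big(1-\frac{K}{m^*+1}\Big)\|\dv\|_2^2 .
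\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\cv=\wv_t-\thetav_t$, so that
\[
c_i={\rm sign}(w_{t,i})\min\{|w_{t,i}|,\lambda_t\}
\]
and $\|\cv\|_2^2\ge(m^*+1)\lambda_t^2$. Where $x_i^*=0$ we have $c_id_i=c_i\theta_{t,i}\ge0$. There are at most $K$ other indices, and $|c_i|\le\lambda_t$, so Cauchy--Schwarz gives $\cv\ts\dv\ge-\sqrt K\lambda_t\|\dv\|_2$. Since $\wv_t-\xv^*=\dv+\cv$,
\[
\|\wv_t-\xv^*\|_2^2\ge\|\dv\|_2^2-2\sqrt K\lambda_t\|\dv\|_2+(m^*+1)\lambda_t^2 .
\]
The minimum of this quadratic in $\lambda_t$ is the right-hand side of~\eqref{eq:key}.
\end{IEEEproof}

The projection step~\eqref{eq:proj} is handled by the computation of~\cite{YJW}, which needs no eigendecomposition. The matrix $\Pmat=\Amat\ts(\Amat\Amat\ts)\inv\Amat$ is an orthogonal projector. By~\eqref{eq:rip}, every $(m^*+K)$-sparse $\vv$ satisfies
\begin{equation}\label{eq:P}
\|\vv\|_2^2\ge\vv\ts\Pmat\vv\ge\frac{\|\Amat\vv\|_2^2}{\emax}\ge\mu\|\vv\|_2^2 .
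\end{equation}
In particular $\mu\le1$, so $q(\alpha)\ge0$ for all $\alpha$. When $\epsilonv=0$ we have $\wv_{t+1}-\xv^*=\dv-\alpha\Pmat\dv$, and $\dv$ is $(m^*+K)$-sparse. Hence, for $0<\alpha<2$,
\begin{align}
\|\wv_{t+1}-\xv^*\|_2^2&=\|\dv\|_2^2-\alpha(2-\alpha)\,\dv\ts\Pmat\dv\nonumber\\
&\le q(\alpha)\|\dv\|_2^2\le\gamma\|\wv_t-\xv^*\|_2^2\label{eq:step}
\end{align}
by~\eqref{eq:P} and~\eqref{eq:key}, where
\begin{equation}\label{eq:gamma}
\gamma=\kappa\,q(\alpha),\qquad\kappa=\frac{m^*+1}{m^*+1-K}.
\end{equation}
Finally, $\gamma<1$ means $\alpha(2-\alpha)\mu>K/(m^*+1)$. As $\alpha(2-\alpha)=1-(\alpha-1)^2$, we have proved:

\begin{theorem}\label{thm:main}
Let $\yv=\Amat\xv^*$ with $\xv^*$ $K$-sparse, and suppose
\begin{equation}\label{eq:new_hyp}
\begin{gathered}
\delta<1-\frac{K}{m^*+1}\,\emax,\\
|\alpha-1|<\sqrt{1-\frac{K}{(m^*+1)\mu}} .
\end{gathered}
\end{equation}
Then $\gamma<1$, and the GAP iterates converge to $\xv^*$ with
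\begin{equation}
\|\wv_t-\xv^*\|_2^2\le\gamma^t\|\wv_0-\xv^*\|_2^2 .
\end{equation}
\end{theorem}

This contains Theorem~1 of~\cite{YJW}. Indeed, \eqref{eq:old_hyp} implies~\eqref{eq:new_hyp} because $\frac{K}{m^*+1}\le\frac{m^*}{m^*+1}<\frac{2m^*+3}{2m^*+4}$. The step-size condition in~\eqref{eq:old_hyp} is a rearrangement of $\gamma_1<1$, and $\gamma\le\gamma_1/2$ because $\kappa\le m^*+1$. So~\eqref{eq:old_con} holds.

\subsection{Noisy Case}
\label{Sec:noisy}
Noise adds $\alpha\Amat\ts(\Amat\Amat\ts)\inv\epsilonv$ to $\wv_{t+1}-\xv^*$. This vector has squared norm $\alpha^2\epsilonv\ts(\Amat\Amat\ts)\inv\epsilonv\le\eta^2$, where $\eta=\alpha\|\epsilonv\|_2/\sqrt{\emin}$. The triangle inequality and~\eqref{eq:step} give
\begin{equation}\label{eq:noisy_step}
\|\wv_{t+1}-\xv^*\|_2\le\sqrt\gamma\,\|\wv_t-\xv^*\|_2+\eta ,
\end{equation}
and induction on $t$ yields the next result.

\begin{theorem}\label{thm:noisy}
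Under~\eqref{eq:model} and~\eqref{eq:new_hyp}, the GAP iterates satisfy
\begin{equation}\label{eq:noisy}
\|\wv_t-\xv^*\|_2\le\gamma^{t/2}\|\wv_0-\xv^*\|_2+\eta\sum_{j=0}^{t-1}\gamma^{j/2}.
\end{equation}
\end{theorem}

The hypotheses of the noisy Theorem~2 in~\cite{YJW} amount to $0<\delta<1$ and $\gamma_2=(4m^*+8)q(\alpha)<1$. Then $\gamma\le\gamma_2/4<1/4$, so the right-hand side of~\eqref{eq:noisy} is at most
\[
2^{-t}\,\gamma_2^{t/2}\|\wv_0-\xv^*\|_2+(1-2^{-t})\,2\eta .
\]
By convexity of the square,
\begin{equation}\label{eq:four}
\|\wv_t-\xv^*\|_2^2\le\gamma_2^t\|\wv_0-\xv^*\|_2^2+4\eta^2 .
\end{equation}

In~\cite{YJW} this bound is stated with $2\eta^2$, which is the noise term of a single iteration. Under the model~\eqref{eq:model} that constant is too small. To see this, take $K=m^*=1$, $\Amat=\frac12\Imat_2$, $\alpha=\frac57$ and
\[
\xv^*=(25,0)\ts,\quad\yv=(6,\tfrac72)\ts,\quad\wv_0=(10,5)\ts .
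\]
Here $\delta=\frac34$, $\mu=1$ and $\gamma_2=\frac{48}{49}$. We get $\thetav_0=(5,0)\ts$ and $\wv_1=\wv_0$. Thus $\|\wv_t-\xv^*\|_2^2=250$ for all $t$, whereas $2\eta^2=10900/49<223$.

\section{Relation to Adaptively Iterative Thresholding Algorithms}
\label{Sec:AIT}
\subsection{Convergence of AIT}
AIT keeps~\eqref{eq:shrink} and replaces~\eqref{eq:proj} by
\begin{equation}\label{eq:ait}
\wv_{t+1}=\thetav_t+\alpha\Amat\ts(\yv-\Amat\thetav_t).
\end{equation}
Now $\wv_{t+1}-\xv^*=\dv-\alpha\Amat\ts\Amat\dv+\alpha\Amat\ts\epsilonv$. The operator norm of $\Amat\ts$ is $\sqrt{\emax}$, so for $0<\alpha\emax<2$,
\begin{align*}
\|\dv-\alpha\Amat\ts\Amat\dv\|_2^2&\le\|\dv\|_2^2-\alpha(2-\alpha\emax)\|\Amat\dv\|_2^2\\
&\le q(\alpha\emax)\|\dv\|_2^2 .
\end{align*}
Lemma~\ref{le:shrink} applies unchanged, and we again obtain~\eqref{eq:noisy_step}, with the following constants.

\begin{theorem}\label{thm:ait}
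Suppose that~\eqref{eq:new_hyp} holds with $\alpha\emax$ in place of $\alpha$. Then the AIT iterates for~\eqref{eq:model} satisfy~\eqref{eq:noisy} with $\gamma=\kappa\,q(\alpha\emax)<1$ and $\eta=\alpha\sqrt{\emax}\,\|\epsilonv\|_2$.
\end{theorem}

Theorem~3 of~\cite{YJW} is included as well. It gives, for $\epsilonv=0$, the rates
\[
(2m^*+4)\big[1-2\alpha(1-\delta)+\alpha^2\emax b\big],\quad b\in\{\emax,1+\delta\},
\]
for step-sizes that make them less than $1$. Both values of $b$ are at least $1-\delta$, so the bracket is at least $q(\alpha\emax)$.

\subsection{Relation to Earlier Results}
The closest work is~\cite{YJW}, from which we keep the division into a shrinkage step and a projection step. The shrinkage estimate there occupies equations (29)--(49). It splits the error along the supports of both $\thetav_t$ and $\xv^*$ and bounds three terms separately. One term needs a two-case comparison of $\lambda_t$ with the error, and another needs a count of missed and spurious indices. Lemma~\ref{le:shrink} uses none of these steps: the support of $\thetav_t$ plays no role in it, and $\lambda_t$ is eliminated by minimizing a quadratic.

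The observation that one of the $K+1$ largest entries must lie off the true support was used to control the threshold by Maleki~\cite{Maleki} and by Zeng, Lin and Xu~\cite{ZLX}. Our bound on $\|\cv\|_2$ takes its place. Wang {\em et al.}~\cite[Corollary~3]{Wang} prove linear convergence of AIT with soft thresholding for $m^*=K$ under a different hypothesis, $\delta_{3K+1}<1/\sqrt{2K+2}$. The analysis in~\cite{LLC} concerns $\alpha=1$ and weighted group sparsity. We have not consulted its full text and claim no priority for that step-size.

Discarding the off-support terms by their sign and applying Cauchy--Schwarz on the support is a familiar step from the analysis of the Lasso; see, e.g.,~\cite{BRT}. Inequalities of the form~\eqref{eq:key} are called restricted Lipschitz properties in~\cite{TAG}, where they are used to factor convergence rates in general. For hard thresholding the optimal constant was found by Shen and Li~\cite{SL}. Liu and Barber~\cite{LB} study the supremum of $-\cv\ts\dv/\|\dv\|_2^2$ and show that it is at least $1$ for soft thresholding. This explains why the term $\|\cv\|_2^2$ must be retained in the proof of Lemma~\ref{le:shrink}.

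\section{Convergence Rate Comparison}
\label{Sec:comp}
We close with three remarks on the constants.
\begin{itemize}
\item {\em The factor $\kappa$ in Lemma~\ref{le:shrink} is optimal.} Let $\wv_t$ have $m^*+1$ entries equal to $1$ and the rest zero. Let $\xv^*$ equal $(m^*+1)/K$ at $K$ of those positions and zero elsewhere. Then $\thetav_t=0$, $\|\dv\|_2^2=(m^*+1)^2/K$ and $\|\wv_t-\xv^*\|_2^2=\|\dv\|_2^2-(m^*+1)$, which is equality in~\eqref{eq:key}.

\item {\em Sampling ratio.} From $N(1-\delta)\le{\rm tr}(\Amat\ts\Amat)\le M\emax$ we get $\mu\le M/N$. Condition~\eqref{eq:old_hyp} requires $\mu>\frac{2m^*+3}{2m^*+4}$ and therefore $M>\frac56N$. Condition~\eqref{eq:new_hyp} requires only $\mu>\frac{K}{m^*+1}$, a bound that decreases as $m^*$ grows.

\item {\em GAP versus AIT.} At their best step-sizes, Theorems~\ref{thm:main} and~\ref{thm:ait} give the same rate $\kappa(1-\mu)$. This is to be expected, since the algorithms coincide up to a rescaling of $\alpha$ when $\Amat\Amat\ts=\emax\Imat$. The strict advantage of GAP in~\cite[Section~V]{YJW} is thus a comparison of upper bounds. For GAP, however, \eqref{eq:step} remains valid with $\mu$ replaced by the minimum of $\vv\ts\Pmat\vv$ over $(m^*+K)$-sparse unit vectors, which by~\eqref{eq:P} is at least $\mu$.
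\end{itemize}

\section{Conclusion}
The linear convergence of GAP follows from expanding two squares, one for the shrinkage and one for the projection. The argument recovers the main theorem of~\cite{YJW} for all of its admissible parameters, replaces the factor $2m^*+4$ by $(m^*+1)/(m^*+1-K)$, and carries over to noisy measurements and to AIT.

\end{document}
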